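\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gap}{\operatorname{Gap}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\Large\bf Nearly tight deterministic complexity bounds for improving a feasible point in linearly constrained multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
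Luo, Shu and Yang gave a primal-dual method for $m$ smooth convex objectives under linear constraints, with the rates $\mathcal O(1/k)$ in the convex case and $\mathcal O(1/k^2)$ in the strongly convex case. In this paper, we determine how far these rates can be improved when the output must also be no worse, up to the tolerance $\epsilon$, than a feasible starting point in every objective. We consider deterministic methods, unrestricted dimension, small $\epsilon$, and constraint matrices with condition number at most $\kappa$, where $\kappa\ge4$. Up to logarithmic factors, the optimal number of products with the constraint matrix is $\kappa(\sqrt\Lambda+\min\{m,\Gamma^{2/3}\})$. Here $\sqrt\Lambda$ is the iteration count of Nesterov's method, and $\Gamma$ is of order $\epsilon^{-1}$ in the convex case and $\epsilon^{-1/2}$ in the strongly convex case. The lower bound holds for quadratic objectives that are known in advance. With exponentially many objectives the optimal number is of exact order $\kappa\Gamma$, and a small modification of the method of Luo, Shu and Yang attains it. For this task, their two rates are therefore the best ones that hold uniformly in $m$.
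\end{abstract}

\section{Introduction}
When several convex criteria have to be reduced subject to linear equations, one is led to the linearly constrained multiobjective optimization problem
\begin{equation}\label{eq:lcmop}\tag{LCMOP}
\min_{x\in\R^n}\ F(x)=(f_1(x),\dots,f_m(x))^\top\quad{\rm s.t.}\quad x\in\Omega:=\{x:Ax=b\}.
\end{equation}
Luo, Shu and Yang \cite{LSY} measure the quality of a point by $\nm{Ax-b}$ and by the objective gap
\[
U(x):=\sup_{z\in\Omega}\min_{1\le j\le m}[f_j(x)-f_j(z)].
\]
Their method AMPD-QP reduces both at the rate $\mathcal O(1/k)$ for smooth convex objectives, and $\mathcal O(1/k^2)$ for strongly convex ones. All objectives share one multiplier, so an iteration needs one product with $A$ and one with $A^\top$, however large $m$ is. By contrast, a reduced gradient method \cite{EE} passes each of the $m$ gradients through the constraints. We ask how much of that work can be avoided, and at what price in the rate.

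For the two measures above, the question reduces to the case $m=1$: since $U(x)\le f_1(x)-\min_\Omega f_1$, one may ignore $f_2,\dots,f_m$. Doing so gives up the basic guarantee of multiobjective descent methods \cite{FS}, that no objective ends up worse than it started. We therefore take $x_0\in\Omega$ and require in addition that
\begin{equation}\label{eq:improve}
\Phi(x):=\max_{1\le j\le m}[f_j(x)-f_j(x_0)]\le\epsilon .
\end{equation}
This property is not claimed in \cite{LSY}. We show that AMPD-QP acquires it, at the same rates, once the constants in its quadratic subproblem are changed. Our lower bounds concern this stronger guarantee.

Let $\kappa$ bound the ratio of the nonzero singular values of $A$. Let $L$ and $\mu\ge0$ be the smoothness and convexity constants, $R$ a bound on the distance from $x_0$ to a minimizer of $\Phi$ on $\Omega$, and $G\ge2LR$ a bound on the gradients; see Assumption \ref{as:class}. Put
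\begin{equation}\label{eq:GL}
R_\epsilon:=\min\{R,\sqrt{\epsilon/\mu}\},\qquad \Lambda:=LR_\epsilon^2/\epsilon,\qquad\Gamma:=GR_\epsilon/\epsilon,
\end{equation}
with $R_\epsilon=R$ if $\mu=0$. For $\kappa\ge4$, small $\epsilon$ and unrestricted dimension, we prove that the optimal number of products with $A$ and $A^\top$ for deterministic methods is as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Objectives & $\mu=0$ & $\mu R^2\ge\epsilon$ & Tight up to\\
\midrule
$m\le\Gamma^{2/3}$ & $\kappa(m+\sqrt{LR^2/\epsilon})$ & $\kappa(m+\sqrt{L/\mu})$ & logarithms\\
$\Gamma^{2/3}\le m\le\Gamma^{\mathcal O(1)}$ & $\kappa(GR/\epsilon)^{2/3}$ & $\kappa(G^2/(\mu\epsilon))^{1/3}$ & logarithms\\
$m\ge e^{\Gamma}$ & $\kappa GR/\epsilon$ & $\kappa(G^2/(\mu\epsilon))^{1/2}$ & constants\\
\bottomrule
\end{tabular}
\end{center}
The last row corresponds to the rates $1/k$ and $1/k^2$ of \cite{LSY}, and the middle row to $k^{-3/2}$ and $k^{-3}$.

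\subsection{Single objective problems}
For $m=1$, Ouyang and Xu \cite{OX} proved lower bounds of order $1/k$ and $1/k^2$, using matrices whose condition numbers grow with $k$. These do not settle the optimality of \cite{LSY}, where the constants depend on the smallest nonzero singular value. Indeed, for fixed $\kappa$, about $\kappa\sqrt\Lambda$ products are optimal; see Salim et al.\ \cite{SCKR} and Zhu et al.\ \cite{ZCZW}. Derezi\'nski, Epperly and Meyer \cite{DEM} showed that one linear system needs order $\kappa\log(1/\epsilon)$ products, even with randomization. For nonsmooth distributed optimization, communication bounds analogous to $\kappa\Gamma$ were obtained under span assumptions in \cite{AS,SBBLM}.

\subsection{Multiobjective problems and matrix games}
Sampaio \cite{Sam} derived lower bounds for unconstrained multiobjective problems by lifting scalar instances; these bounds do not grow with $m$. For \eqref{eq:lcmop} with \eqref{eq:improve}, one can run Nesterov's minimax method \cite[Section 2.3]{Nes} and project all gradients onto $\ker A$ at every step. This costs about $\kappa m\sqrt\Lambda$ products.

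The closest results concern the game $\min_{\nm x\le1}\max_j\dual{g_j,x}$, where the matrix with rows $g_j$ is accessed by products. Kornowski and Shamir \cite{KS} proved a deterministic lower bound of order $\epsilon^{-2/3}$, and Karmarkar, O'Carroll and Sidford \cite{KOS} matched it, both up to logarithms. The exponent $2/3$ first appeared in those works. The lower bound of \cite{KS} hides the objectives, uses more than $T^2$ of them against $T$ queries, and involves no constraint matrix. The upper bound of \cite{KOS} is for linear objectives. This paper adds the following, all under Assumptions \ref{as:class} and \ref{as:eps}.
\begin{itemize}
\item {\bf A resisting constraint matrix.} We construct a matrix whose kernel contains a chain of $T$ links within $\mathcal O(T)$ known coordinates, and a deterministic method must pay order $\kappa$ products for each link.
\item {\bf Lower bounds that grow with $m$.} We obtain the lower bound $\kappa(\sqrt\Lambda+\min\{m,\Gamma^{2/3}\})$ up to an absolute constant. At high accuracy, computing one improving point thus costs as much, up to logarithms, as projecting $m$ gradients one by one. For $m\ge\Gamma^2$ we obtain $\kappa\min\{\Gamma,(\Gamma^2\ln m)^{1/3}\}$.
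\item {\bf Matching methods.} The modified AMPD-QP needs $\mathcal O(\kappa\Gamma)$ products for every $m$. A subspace method attains the first lower bound up to logarithms, so that $m$ is added to $\sqrt\Lambda$ rather than multiplied by it.
\end{itemize}

\subsection{Organization}
Section \ref{sec:pre} fixes the problem class and the complexity measure. Section \ref{sec:matrix} constructs the constraint matrix, and Section \ref{sec:lower} derives the lower bounds from it. Section \ref{sec:upper} analyzes the two methods. Section \ref{sec:con} lists what remains open.

\section{Preliminary}\label{sec:pre}
\subsection{Notation}
Vector norms are Euclidean, $\nm\cdot_F$ is the Frobenius norm, $\mathbf 1=(1,\dots,1)^\top$, and $\Sigma_m$ is the unit simplex in $\R^m$. The letters $c,C$ and the symbol $\mathcal O$ refer to absolute positive constants. As in \cite{LSY}, $\mathcal S^{1,1}_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient. Each such $f$ satisfies \cite[Theorem 2.1.5]{Nes}
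\begin{equation}\label{eq:smooth}
\frac1{2L}\nm{\nabla f(y)-\nabla f(x)}^2\le f(y)-f(x)-\dual{\nabla f(x),y-x}\le\frac L2\nm{y-x}^2 .
\end{equation}

\subsection{Problem class}
Fix $m\ge1$, $L>0$, $\mu\in[0,L]$, $R>0$, $G\ge2LR$ and $\kappa$. The following two assumptions are in force throughout.
\begin{assum}\label{as:class}
The instance $(F,A,b,x_0)$, whose dimensions are arbitrary, satisfies $Ax_0=b$, $f_j\in\mathcal S^{1,1}_{\mu,L}$ and $\nm{\nabla f_j(x_0)}\le G/2$ for all $j$. The nonzero singular values of $A$ lie in $[1/\kappa,1]$. The function $\Phi$ attains its minimum $\Phi^*$ over $\Omega$ at a point $x^*$ with $\nm{x^*-x_0}\le R$.
\end{assum}
\begin{assum}\label{as:eps}
We have $\kappa\ge4$ and $0<\epsilon\le10^{-8}LR^2$.
\end{assum}
No attempt is made to optimize constants. From \eqref{eq:GL} and $G\ge2LR\ge2\mu R$ we get
\begin{equation}\label{eq:sizes}
1\le\Lambda\le\Gamma,\qquad\Gamma\ge2\cdot10^4,\qquad GR/\epsilon\le\Gamma^2 .
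\end{equation}

\begin{definition}
A point $x$ is an improving $\epsilon$-solution if
\[
\nm{Ax-b}\le\epsilon/(\kappa G),\qquad|U(x)|\le\epsilon,\qquad\Phi(x)\le\epsilon .
\]
\end{definition}
The first two conditions are \cite[Definition 2.1]{LSY} with $M_1=1/(\kappa G)$ and $M_2=1$. This scaling ensures that $\dist(x,\Omega)\le\epsilon/G$.

A \emph{method} is a deterministic procedure that knows the parameters, the dimensions, $\epsilon$, $x_0$, $b$ and the whole map $F$. It learns about $A$ only through \emph{calls} $(x,\xi)\mapsto(Ax,A^\top\xi)$. The queries may be arbitrary adaptively chosen vectors, and all other computation is free. Let $\mathcal N$ be the least $k$ such that some method returns an improving $\epsilon$-solution within $k$ calls on every instance satisfying Assumption \ref{as:class}. The methods in Section \ref{sec:upper} use only values and gradients of $F$.

\subsection{A gap function}
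By the optimality of $x^*$, there is $\lambda^*\in\Sigma_m$, supported on the indices that attain $\Phi(x^*)$, with
\begin{equation}\label{eq:gstar}
g^*:=\sum_j\lambda_j^*\nabla f_j(x^*)\perp\ker A .
\end{equation}
Note that $\nm{\nabla f_j(x^*)}\le G$ and $-GR/2\le\Phi^*\le0$. Define
\[
\Gap(x):=\Phi(x)-\Phi^*+2\kappa G\nm{Ax-b}.
\]
\begin{lemma}\label{lem:gap}
We have $\Gap(x)\ge\kappa G\nm{Ax-b}$ for all $x$. If $\Gap(x)\le\epsilon/4$ and $\nm{x-x^*}\le3R$, then $x$ is an improving $\epsilon$-solution.
\end{lemma}
\begin{proof}
Let $\bar x$ be the projection of $x$ onto $\Omega$, so that $\nm{x-\bar x}\le\kappa\nm{Ax-b}$. The first claim follows from $\Phi(x)-\Phi^*\ge\dual{g^*,x-x^*}=\dual{g^*,x-\bar x}$. It yields the feasibility condition, and $\Phi(x)\le\Phi(x)-\Phi^*\le\epsilon/4$.

For $z\in\Omega$ and an index $j$ attaining $\Phi(z)$, we have $f_j(x)-f_j(z)\le\Phi(x)-\Phi(z)$. Hence $U(x)\le\epsilon/4$. Finally, $\nm{\bar x-x^*}\le3R$ gives $\nm{\nabla f_j(\bar x)}\le4G$, and so $U(x)\ge\min_j\dual{\nabla f_j(\bar x),x-\bar x}\ge-\epsilon$.
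\end{proof}

\section{A Resisting Constraint Matrix}\label{sec:matrix}
Fix integers $q\ge2$ and $T\ge1$, and put
\[
d=5(T-1),\qquad n=9Tq,\qquad\rho=1-1/q .
\]
For $x\in\R^n$, let $t(x)$ be its first coordinate and $w(x)\in\R^d$ the next $d$ coordinates. Consider a deterministic procedure that makes $Tq-1$ calls to an $n\times n$ matrix and returns $\widehat x$. We regard $(\widehat x,0)$ as query number $Tq$.

We build the matrix while answering the queries, in the manner of \cite{Nem}. Its kernel will encode the familiar chain $e_1-e_2,\dots,e_{T-1}-e_T,e_T$ (cf.\ \cite{KS,Nes}). Usually $e_{i+1}$ is chosen orthogonal to all earlier queries. That is not available here, because the chain must lie in $\R^{d+1}$ and the number $Tq$ of queries can be far larger than $d$. Instead we maintain an ellipsoid of directions that can still be added to the kernel. A query only contracts this ellipsoid by the factor $\rho$ in one direction.

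\subsection{Construction}
We generate a list of vectors $a_l\in\R^n$, called \emph{rows}, and set $A=\frac12\sum_l\zeta_la_l^\top$. When $a_l$ is appended, the unit vector $\zeta_l$ is chosen orthogonal to the earlier $\zeta$'s and to all dual queries $\xi$ received so far.

Let $E\in\R^{n\times(d+1)}$ consist of the first $d+1$ coordinate vectors and $Y_0$ of the next $d+1$. Thus $E^\top x=(t(x),w(x))$. A unit vector is \emph{fresh} if it is orthogonal to the columns of $E$ and $Y_0$, to all earlier fresh vectors, and to all primal queries $x$ received so far.

The \emph{initial rows} are the columns of $q^{-1/2}E-\rho Y_0$. Set $Y=Y_0$ and $B=I_{d+1}$. For a unit vector $p\in\R^{d+1}$ and $s\in[0,3/5]$, the operation ${\rm Step}(p,s)$ picks fresh vectors $\phi$ and $y$, appends the row
\begin{equation}\label{eq:row}
Yp-\rho\big(s\phi+\sqrt{1-s^2}\,y\big),
\end{equation}
and replaces $Y$ and $B$ by
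\begin{equation}\label{eq:YB}
Y^+=Y(I-pp^\top)+yp^\top,\qquad B^+=B\big(I-(1-\rho\sqrt{1-s^2})pp^\top\big).
\end{equation}
The columns of $Y$ remain orthonormal. Let $e_1$ be the first coordinate vector of $\R^{d+1}$, and let $\vartheta\in[0,1]$. For $i=1,\dots,T$, do the following.
\begin{enumerate}
\item \emph{Answer $q$ queries.} On receiving $(x,\xi)$, choose a unit vector $p$ with $Y^\top x\in\R p$ and perform ${\rm Step}(p,0)$. Answer with the matrix formed by the rows generated so far.
\item \emph{Add link $i$.} If $i<T$, choose a unit vector $e_{i+1}\perp e_1,\dots,e_i$ with $\nm{B^{-1}e_{i+1}}\le2$. If $i=T$, put $e_{T+1}=0$. Define $s>0$ and a unit vector $p$ by
\begin{equation}\label{eq:link}
sp=\tfrac1{40}B^{-1}(e_i-e_{i+1}).
\end{equation}
Perform ${\rm Step}(p,s)$ if $i<T$, and ${\rm Step}(p,\vartheta s)$ if $i=T$.
\end{enumerate}
At the end, append the columns of $Y$ as \emph{final rows}, and call the resulting matrix $A_\vartheta$. All choices are made independently of $\vartheta$, so only the row of link $T$ depends on it. There are $T(q+1)$ steps. Since $2(d+1)+2T(q+1)+Tq\le n$, the fresh vectors and the $\zeta_l$ exist.

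\begin{lemma}\label{lem:defined}
The vectors $e_{i+1}$ exist, and $s\le3/5$ in \eqref{eq:link}. For every $\vartheta\in[0,1]$, all $Tq$ answers agree with $A_\vartheta$.
\end{lemma}
\begin{proof}
The matrix $B$ is an invertible contraction. A step decreases $\nm B_F^2$ by $(1-\rho^2(1-s^2))\nm{Bp}^2$. This is at most $2/q$ for a query and at most $1$ for a link. Just before link $i$, the singular values of $B$ therefore satisfy $\sum_l(1-\sigma_l^2)<3i$, and fewer than $4i$ of them are below $1/2$. If $i<T$, then $d+1>5i$. So the left singular vectors with $\sigma_l\ge1/2$ span a space of dimension greater than $i$, which contains a suitable $e_{i+1}$.

For a fixed vector $e$, a step multiplies $\nm{B^{-1}e}$ by at most $(\rho\sqrt{1-s^2})^{-1}$. Between the choice of $e_i$ and link $i$ there are $q$ queries and at most one link. As $\rho\ge1/2$ and $\rho^q\ge1/4$, induction gives $\nm{B^{-1}e_i}\le2\cdot\frac54\cdot8=20$ at link $i$. Thus $s\le22/40<3/5$.

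After a query $(x,\xi)$ has been processed, $Y^\top x=0$. By \eqref{eq:YB} and freshness, this remains true afterwards. Hence every later row is orthogonal to $x$, and every later $\zeta_l$ is orthogonal to $\xi$. The later terms of $A_\vartheta$ do not change the answer.
\end{proof}

\subsection{Spectrum and kernel}
\begin{lemma}\label{lem:matrix}
The matrices $A_\vartheta$ depend continuously on $\vartheta$ and have constant rank. Their nonzero singular values lie in $[1/(2q),1]$. Moreover:
\begin{itemize}
\item[(i)] $\dist(\widehat x,\ker A_0)\le2q\nm{A_\vartheta\widehat x}$ for every $\vartheta$;
\item[(ii)] $|t(x)|\le\sqrt T\,\nm{w(x)}$ for all $x\in\ker A_0$;
\item[(iii)] $\ker A_1$ contains a unit vector $z$ with $w(z)=0$ and $t(z)\ge1/(160\sqrt T)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u_l,\phi_l,y_l,s_l$ be the values of $Yp,\phi,y,s$ in \eqref{eq:row} at the $l$th step. The columns of $Y_0$ and the $y_l$ form an orthonormal basis of a space $Z$. Each step exchanges $u_l$ for $y_l$ in the range of $Y$. Hence the $u_l$ and the final rows form a second orthonormal basis of $Z$.

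Take a unit vector of coefficients $\pi=(\pi',\pi'')$, where $\pi'$ belongs to the initial rows. The corresponding combination of rows is
\[
q^{-1/2}E\pi'+V\pi''-\rho V'\pi .
\]
Here the columns of $V$ are the second basis of $Z$, and the nonzero columns of $V'$ are orthonormal. Both ranges are orthogonal to that of $E$. This vector has norm at most $2$. With $\tau=\nm{\pi''}$, its squared norm is at least
\begin{equation}\label{eq:sv}
(1-\rho)(1-\tau^2)+\max\{\tau-\rho,0\}^2\ge(1-\rho)^2 .
\end{equation}
Indeed, the left side equals $(1-\rho)^2+\rho(1-\tau)^2$ for $\tau\ge\rho$, and is at least $(1-\rho)(1-\rho^2)$ for $\tau<\rho$. So the rows are linearly independent, and the singular values are as claimed. Claim (i) follows because $A_\vartheta\widehat x=A_0\widehat x$.

If $x$ is orthogonal to the row \eqref{eq:row}, then \eqref{eq:YB} gives
\[
BY^\top x=B^+(Y^+)^\top x+\rho\dual{\phi,x}B(sp).
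\]
Let $x\in\ker A_\vartheta$, and let $\beta_i=\dual{\phi,x}$ for the vector $\phi$ of link $i$. The initial rows give $E^\top x=\rho\sqrt q\,Y_0^\top x$, and the final rows give $Y^\top x=0$ at the end. Telescoping and using \eqref{eq:link}, we find
\begin{equation}\label{eq:chain}
E^\top x=\frac{\rho^2\sqrt q}{40}\Big(\sum_{i<T}\beta_i(e_i-e_{i+1})+\vartheta\beta_Te_T\Big).
\end{equation}
For $\vartheta=0$ this vector is orthogonal to $e_1+\dots+e_T$, which proves (ii).

For (iii), let $x_\phi$ be the sum of the vectors $\phi$ of the $T$ links. The number of rows equals the dimension of ${\rm range}\,E\oplus Z$. Their projections onto this space are linearly independent, since \eqref{eq:sv} used only $\nm{V'}\le1$. Thus $\ker A_1$ contains a vector $x=x_E+x_Z+x_\phi$ with $x_E\in{\rm range}\,E$ and $x_Z\in Z$. Using the two bases of $Z$,
\[
\nm{x_Z}^2=\sum_l\dual{u_l,x}^2\le\rho^2\sum_l\big(\dual{\phi_l,x}^2+\dual{y_l,x}^2\big)
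=\rho^2\big(T+\nm{x_Z}^2-\nm{Y_0^\top x}^2\big).
\]
Since $\rho^2\nm{Y_0^\top x}^2=\nm{x_E}^2/q$ and $1-\rho^2\ge1/q$, we obtain $\nm x^2\le(q\rho^2+1)T\le qT$. By \eqref{eq:chain}, $w(x)=0$ and $t(x)=\rho^2\sqrt q/40\ge\sqrt q/160$. Take $z=x/\nm x$.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}
We now choose objectives that all decrease along the direction $z$ of Lemma \ref{lem:matrix}. Near $\ker A_0$, where the output lies, none of them can decrease much unless another increases.

\begin{lemma}\label{lem:lower}
Let $T\ge1$ be an integer and $d=5(T-1)$. Then $\mathcal N\ge\kappa T/3$ in each of the following cases.
\begin{itemize}
\item[(A)] There are $\nu\in(0,1]$ and vectors $g_1,\dots,g_m$ in the unit ball of $\R^d$, forming a set symmetric about $0$, such that $\max_j\dual{g_j,w}\ge\nu\nm w$ for all $w$, and $T\le\nu\Gamma/18000$.
\item[(B)] $T\le\sqrt\Lambda/2240$.
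\end{itemize}
\end{lemma}
\begin{proof}
Let $q=\lfloor\kappa/2\rfloor\ge\kappa/3$, and suppose that some method succeeds within $Tq-1$ calls. By truncating and padding, we may assume that it makes exactly that many calls on every input. Put $n=9Tq$, $x_0=0$, $b=0$ and
\[
\bar\mu=\max\{\mu,14\epsilon/R^2\}\le L,\qquad\bar R=\sqrt{14\epsilon/\bar\mu}\in[R_\epsilon,R].
\]
In the two cases, define
\begin{align*}
{\rm(A)}\quad f_j(x)&=l_j(x)+\frac{\bar\mu}2\nm x^2,\qquad l_j(x)=\frac G4\Big(\dual{g_j,w(x)}-\frac{\nu\,t(x)}{2\sqrt T}\Big),\\
{\rm(B)}\quad f_j(x)&=\frac{L-\bar\mu}2\nm{w(x)}^2-\sqrt{L\epsilon/T}\;t(x)+\frac{\bar\mu}2\nm x^2 .
\end{align*}
These functions lie in $\mathcal S^{1,1}_{\bar\mu,L}$, vanish at $0$, and satisfy $\nm{\nabla f_j(0)}\le G/2$. Give them to the method, and let $A_\vartheta$ and $\widehat x$ be as in Section \ref{sec:matrix}. We claim that
\begin{equation}\label{eq:claim}
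\dist(x,\ker A_0)\le\epsilon/G,\quad\Phi(x)\le\epsilon\qquad\Longrightarrow\qquad\min_jf_j(x)\ge-5\epsilon .
\end{equation}

Let $\bar x$ be the projection of $x$ onto $\ker A_0$. In case (A), put $M=\frac G4\max_j\dual{g_j,w(\bar x)}$. By Lemma \ref{lem:matrix}(ii), the term of $l_j(\bar x)$ containing $t$ has absolute value at most $M/2$. Also $|l_j(x)-l_j(\bar x)|\le\epsilon/2$. Hence $M/2\le\max_jl_j(\bar x)\le3\epsilon/2$. By symmetry, $l_j(\bar x)\ge-3M/2\ge-9\epsilon/2$ for all $j$, and \eqref{eq:claim} follows. In case (B), $|t(x)|\le\sqrt T(\nm{w(x)}+2\epsilon/G)$ and $\sqrt{L\epsilon}\le G/2$, so
\[
f_j(x)\ge\frac L2\nm{w(x)}^2-\sqrt{L\epsilon}\,\nm{w(x)}-\epsilon\ge-\frac{3\epsilon}2 .
\]

Consider $\varphi(\vartheta)=\min\{\Phi(x):x\in\ker A_\vartheta\}$. The projector onto $\ker A_\vartheta$ is continuous in $\vartheta$, because the rank is constant. All minimizers lie in the bounded set $\{\Phi\le0\}$. Therefore $\varphi$ is continuous. By \eqref{eq:claim}, $\varphi(0)\ge-5\epsilon$. At the point $\bar Rz$, the linear part of each $f_j$ is at most $-G\nu\bar R/(1280T)$ in case (A), and at most $-\sqrt{L\epsilon}\,\bar R/(160T)$ in case (B). Both numbers are at most $-14\epsilon$, and the quadratic part equals $7\epsilon$. Thus $\varphi(1)\le-7\epsilon$.

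Choose $\vartheta$ with $\varphi(\vartheta)=-7\epsilon$, and let $A=A_\vartheta$. Strong convexity gives $\frac{\bar\mu}2\nm{x^*}^2\le7\epsilon$, so $\nm{x^*}\le R$ and Assumption \ref{as:class} holds. By Lemma \ref{lem:defined}, the method returns $\widehat x$ on this instance, so $\widehat x$ is an improving $\epsilon$-solution. By Lemma \ref{lem:matrix}(i), it satisfies the hypotheses of \eqref{eq:claim}. But then
\[
U(\widehat x)\ge\min_j[f_j(\widehat x)-f_j(x^*)]\ge-5\epsilon+7\epsilon>\epsilon .
\]
This contradiction shows that $\mathcal N\ge Tq$.
\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{as:class} and \ref{as:eps}, the deterministic complexity satisfies
\begin{equation}\label{eq:low1}
\mathcal N\ge c\,\kappa\big(\sqrt\Lambda+\min\{m,\Gamma^{2/3}\}\big)\qquad\text{for all }m\ge1,
\end{equation}
and
\begin{equation}\label{eq:low2}
\mathcal N\ge c\,\kappa\min\big\{\Gamma,(\Gamma^2\ln m)^{1/3}\big\}\qquad\text{for all }m\ge\Gamma^2 .
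\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:sizes}, case (A) applies with $T=1$, $d=0$ and $\nu=1$. So $\mathcal N\ge\kappa/3$, and we may assume that each integer $T$ chosen below is at least $2$. Let $c_1>0$ be a small absolute constant.

Case (B) with $T=\lfloor\sqrt\Lambda/2240\rfloor$ gives the first term of \eqref{eq:low1}. For the second, take $T=\lfloor\min\{m/10,c_1\Gamma^{2/3}\}\rfloor$. Let the $g_j$ be the $2d\le m$ signed coordinate vectors, padded with zeros. Then (A) holds with $\nu=1/\sqrt{5T}$.

For \eqref{eq:low2}, take $s=\lfloor\frac14\min\{\ln m,\Gamma\}\rfloor\ge1$ and $T=\lfloor c_1(\Gamma^2s)^{1/3}\rfloor\le c_1\Gamma$. Split the $d$ coordinates into $K=\lceil d/s\rceil\le6T$ blocks of size at most $s$. By the usual volume bound, the unit sphere of each block has a $\frac12$-net with at most $5^s\le\sqrt m$ points. Let the $g_j$ be all these points and their negatives, padded with zeros. This is possible because $2K\sqrt m\le12c_1\Gamma\sqrt m\le m$. Every $w$ has a block of norm at least $\nm w/\sqrt K$, so we can take $\nu=1/(2\sqrt K)$. Finally,
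\[
T/\nu\le2T\sqrt{5T/s+1}\le2\sqrt5\,T^{3/2}s^{-1/2}+2T\le7c_1\Gamma ,
\]
and (A) holds.
\end{proof}

\begin{remark}
In case (A), all objectives are quadratics with the same Hessian $\bar\mu I$. One may add $\frac{L-\bar\mu}2\max\{\nm x-R,0\}^2$ to each of them without affecting the proof, since this term is nonnegative and vanishes for $\nm x\le R$. The level sets of the $f_j$, whose radii enter the constants of \cite{LSY}, are then bounded independently of $\epsilon$ and $m$.
\end{remark}

\section{Methods Attaining the Bounds}\label{sec:upper}
\subsection{An anchored primal-dual scheme}
Start from $v_0=x_0$, $\xi_0=0$, $\gamma_0=G/R$ and $\theta_0=R/(\kappa^2G)$. Define $\alpha_k>0$ by $\alpha_k^2(L\theta_k+1)=\gamma_k\theta_k$, and set
\[
\theta_{k+1}=\frac{\theta_k}{1+\alpha_k},\quad\gamma_{k+1}=\frac{\gamma_k+\mu\alpha_k}{1+\alpha_k},\quad y_k=\frac{x_k+\alpha_kv_k}{1+\alpha_k},\quad\widehat\xi_k=\xi_k+\frac{\alpha_k}{\theta_k}(Av_k-b).
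\]
With $\Phi_k(v)=\max_j[f_j(y_k)-f_j(x_0)+\dual{\nabla f_j(y_k),v-y_k}]$, update
\begin{equation}\label{eq:ampd}
\begin{aligned}
v_{k+1}&=\argmin_v\Big\{\Phi_k(v)+\dual{\widehat\xi_k,Av-b}+\frac\mu2\nm{v-y_k}^2+\frac{\gamma_k}{2\alpha_k}\nm{v-v_k}^2\Big\},\\
x_{k+1}&=\frac{x_k+\alpha_kv_{k+1}}{1+\alpha_k},\qquad\xi_{k+1}=\xi_k+\frac{\alpha_k}{\theta_k}(Av_{k+1}-b).
\end{aligned}
\end{equation}
AMPD-QP is this scheme with $\max_j\dual{\nabla f_j(y_k),v-x_k}$ in place of $\Phi_k(v)$. We have changed only the constant terms of the $m$ affine pieces, to those of the minimax model in \cite[Section 2.3]{Nes}. The next proof adapts the Lyapunov argument of \cite[Theorem 5.1]{LSY}.

\begin{theorem}\label{thm:ampd}
Under Assumptions \ref{as:class} and \ref{as:eps}, for every $m$ and $k\ge1$,
\[
\Gap(x_k)\le\min\Big\{\frac{3\sqrt2\,\kappa GR}k,\ \frac{38\kappa^2G^2}{\mu k^2}\Big\},\qquad\nm{x_k-x^*}\le3R .
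\]
Consequently, $\mathcal N\le2\lceil17\kappa\Gamma\rceil$.
\end{theorem}
\begin{proof}
For a fixed $\zeta$ with $\nm\zeta\le2\kappa G$, let
\[
\mathcal E_k=\Phi(x_k)-\Phi^*+\dual{\zeta,Ax_k-b}+\frac{\gamma_k}2\nm{v_k-x^*}^2+\frac{\theta_k}2\nm{\xi_k-\zeta}^2 .
\]
Write $D=\frac12\nm{v_{k+1}-v_k}^2$ and $u=Av_{k+1}-b$. We have
\begin{align*}
(1+\alpha_k)\Phi(x_{k+1})&\le\Phi(x_k)+\alpha_k\Phi_k(v_{k+1})+L\alpha_k^2D,\\
\alpha_k\Phi_k(v_{k+1})+\frac{\gamma_k+\mu\alpha_k}2\nm{v_{k+1}-x^*}^2&\le\alpha_k\Phi^*+\frac{\gamma_k}2\nm{v_k-x^*}^2-\alpha_k\dual{\widehat\xi_k,u}-\gamma_kD,\\
\frac{\theta_k}2\nm{\xi_{k+1}-\zeta}^2&\le\frac{\theta_k}2\nm{\xi_k-\zeta}^2+\alpha_k\dual{\widehat\xi_k-\zeta,u}+\frac{\alpha_k^2}{\theta_k}D,\\
(1+\alpha_k)\dual{\zeta,Ax_{k+1}-b}&=\dual{\zeta,Ax_k-b}+\alpha_k\dual{\zeta,u}.
\end{align*}
The first line uses \eqref{eq:smooth} and the convexity of $\Phi_k\le\Phi$. The second compares $v_{k+1}$ with $x^*$ in \eqref{eq:ampd} and uses $\Phi_k(x^*)+\frac\mu2\nm{x^*-y_k}^2\le\Phi^*$. The third follows by expanding both squares around $\widehat\xi_k$, since $\xi_{k+1}-\widehat\xi_k=\frac{\alpha_k}{\theta_k}A(v_{k+1}-v_k)$. Their sum is $(1+\alpha_k)\mathcal E_{k+1}\le\mathcal E_k$.

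Put $\tau_k=\theta_k/\theta_0$. Since $\mathcal E_0\le3GR$, maximizing over $\zeta$ gives
\[
\Gap(x_k)+\frac{\gamma_k}2\nm{v_k-x^*}^2\le3GR\tau_k .
\]
Here $\gamma_k=\mu+(\gamma_0-\mu)\tau_k\ge\max\{\mu,\gamma_0\tau_k\}$. Hence $\nm{v_k-x^*}^2\le6R^2$, and the same bound holds for $x_k$, a convex combination of $v_0,\dots,v_k$. As $L\theta_k\le1$, we have $\gamma_k\theta_k/2\le\alpha_k^2\le1$. Therefore
\[
\tau_{k+1}^{-1}-\tau_k^{-1}=\frac{\alpha_k}{\tau_k}\ge\frac1{\sqrt2\,\kappa},\qquad
\tau_{k+1}^{-1/2}-\tau_k^{-1/2}\ge\frac{2\alpha_k}{5\sqrt{\tau_k}}\ge\frac25\sqrt{\frac{\mu\theta_0}2}.
\]
Summing yields the two rates. For $k\ge17\kappa\Gamma$ we get $\Gap(x_k)\le\epsilon/4$, so Lemma \ref{lem:gap} applies. An iteration takes two calls.
\end{proof}

\subsection{A subspace scheme}\label{sec:scheme}
To match \eqref{eq:low1}, we keep the directions that have already been projected, and project just one weighted gradient per iteration. We first describe one stage, for convex functions $h=(h_1,\dots,h_m)$ with $L$-Lipschitz gradients. Put $H=\max_jh_j$.

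The data of a stage are numbers $r,\Delta>0$ and $G_0\ge0$, a subspace $S_0$, and points $\bar z,z_0\in S_0$. We suppose that, for some unknown point $z^*$,
\begin{equation}\label{eq:stage}
\begin{gathered}
\nm{z^*-\bar z}\le r,\qquad\nm{z_0-\bar z}\le2r,\\
H(z_0)\le H(z^*)+\Delta,\qquad\max_j\dist(\nabla h_j(z_0),S_0)\le G_0 .
\end{gathered}
\end{equation}
The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\varrho=\frac{\Delta}{m(\Delta+Lr^2)},\qquad\omega=\frac1{16\ln(e/\varrho)},\\
N=\Big\lceil\max\Big\{36,\ \frac{18}\omega\sqrt{\frac{Lr^2}\Delta},\ \Big(\frac{12G_0r}{\omega\Delta}\Big)^{2/3}\Big\}\Big\rceil,\\
\alpha=\frac1{2N},\qquad\eta=\frac{3r}{N^{3/2}}\le\alpha r,\qquad\delta=\frac{3\alpha\Delta}{4\eta}.
\end{gathered}
\end{equation}

We smooth the maximum with a separate scale for each objective. For $w\in\R^m$ and $\beta\in(0,\infty)^m$, let
\[
\Psi(w;\beta)=\max_{\lambda\in\Sigma_m}\sum_j\big[\lambda_jw_j-\beta_j\chi(\lambda_j)\big],\qquad\chi(s)=s\ln(s/\varrho)+\varrho\ \ge\ s .
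\]
The maximizer is unique, has positive entries, and equals $\nabla_w\Psi$. The function $\Psi$ is convex and nondecreasing in $w$, nonincreasing in $\beta$, and satisfies $\Psi(w+s\mathbf1;\beta)=\Psi(w;\beta)+s$. For every $j$,
\begin{equation}\label{eq:Psi}
w_j-\beta_j\ln(1/\varrho)-\varrho\sum_i\beta_i\le\Psi(w;\beta)\le\max_iw_i .
\end{equation}

The scheme maintains points $z_k,v_k\in S_k$ and a vector $w_k\in\R^m$ of upper estimates for $h(z_k)$. It starts from $v_0=\bar z$ and $w_0=h(z_0)$. With the vectors $a_i$ computed below, the slacks and scales are
\[
c_k=w_k-h(z_k),\qquad\sigma_{k,j}=\eta\Big(\sum_{i<k}a_{i,j}^2\Big)^{1/2},\qquad\beta_{k,j}=\omega\big(\Delta+\max_{i\le k}c_{i,j}\big)+\sigma_{k,j}.
\]
For $k=0,\dots,N-1$, do the following.
\begin{enumerate}
\item Put $y_k=(1-\alpha)z_k+\alpha v_k$. Let $J_k$ be the Jacobian of $h$ at $y_k$, and $\ell_k(v)=h(y_k)+J_k(v-y_k)$.
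\item Let $v_k^+$ minimize, over $\{v\in S_k:\nm{v-\bar z}\le r\}$, the function
\[
Q_k(v)=\Psi\big((1-\alpha)w_k+\alpha\ell_k(v);\beta_k\big)+L\alpha^2\nm{v-v_k}^2 .
\]
Put $\widetilde w_k=(1-\alpha)w_k+\alpha\ell_k(v_k^+)$ and $\lambda_k=\nabla_w\Psi(\widetilde w_k;\beta_k)$.
\item Write the component of $J_k^\top\lambda_k$ orthogonal to $S_k$ as $\delta_ku_k$, where $\delta_k>0$ and $\nm{u_k}=1$. If it vanishes, put $\delta_k=0$ and $u_k=0$. Set $S_{k+1}=S_k+\R u_k$ and $a_k=J_ku_k$.
\item With $t_k=\delta/\max\{\delta,\delta_k\}$, set
\begin{gather*}
z_k^+=(1-\alpha)z_k+\alpha v_k^+-\eta u_k,\qquad w_k^+=\widetilde w_k-\eta a_k+L\nm{z_k^+-y_k}^2\mathbf1,\\
(z_{k+1},v_{k+1},w_{k+1})=(1-t_k)(z_k,v_k,w_k)+t_k(z_k^+,v_k^+,w_k^+).
\end{gather*}
\end{enumerate}
The stage returns a point among $z_0,\dots,z_N$ with the least value of $H$.

Two ingredients are borrowed. Quadratic corrections and entropies with individual scales come from prediction with expert advice \cite{CMS,CLW,SL}. Damping an accelerated step in place of a line search is an idea of Carmon et al.\ \cite{CHJJS}.

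\subsection{Discrete Lyapunov analysis}
The first lemma shows that a small increase of the scales absorbs the curvature of $\Psi$.

\begin{lemma}\label{lem:Psi}
Let $\lambda=\nabla_w\Psi(w;\beta)$. If $|p_j|\le\beta_j/2$ and $\beta_j'\ge\beta_j+p_j^2/\beta_j$ for all $j$, then $\Psi(w-p;\beta')\le\Psi(w;\beta)-\dual{\lambda,p}$.
\end{lemma}
\begin{proof}
Put $s_j=p_j/\beta_j$. For $\lambda'\in\Sigma_m$, let $K_j=\lambda_j'\ln(\lambda_j'/\lambda_j)-\lambda_j'+\lambda_j$. Since $\lambda$ is a maximizer with positive entries,
\[
\sum_j[\lambda_j'w_j-\beta_j\chi(\lambda_j')]=\Psi(w;\beta)-\sum_j\beta_jK_j .
\]
Using $\chi(\lambda_j')\ge\lambda_j'$ and then maximizing over each $\lambda_j'\ge0$ separately, we get
\begin{align*}
\sum_j[\lambda_j'(w_j-p_j)-\beta_j'\chi(\lambda_j')]-\Psi(w;\beta)
&\le\sum_j\beta_j\big[-\lambda_j'(s_j+s_j^2)-K_j\big]\\
&\le\sum_j\beta_j\lambda_j\big(e^{-s_j-s_j^2}-1\big).
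\end{align*}
It remains to use $e^{-s-s^2}\le1-s$ for $|s|\le1/2$.
\end{proof}

The next lemma verifies these hypotheses. The reason they hold is that an objective whose gradient has moved far has also accumulated a large slack.

\begin{lemma}\label{lem:slack}
Assume \eqref{eq:stage}. For $k<N$ and all $j$,
\begin{equation}\label{eq:scales}
\eta|a_{k,j}|\le\beta_{k,j}/2,\qquad\beta_{k+1,j}\ge\beta_{k,j}+\eta^2a_{k,j}^2/\beta_{k,j}.
\end{equation}
For $k\le N$, we have $\nm{z_k-\bar z}\le2r$ and $H(z_k)\le\Psi(w_k;\beta_k)+\Delta/8$.
\end{lemma}
\begin{proof}
Since $\eta\le\alpha r$, induction gives $\nm{v_k-\bar z}\le r$ and $\nm{z_k-\bar z}\le2r$. As $u_k\perp S_k$, it follows that
\begin{equation}\label{eq:steps}
\nm{y_k-z_k}\le3\alpha r,\qquad\nm{z_k^+-y_k}^2\le\alpha^2\nm{v_k^+-v_k}^2+\eta^2\le5\alpha^2r^2 .
\end{equation}
Fix $j$ and omit it from the notation. With $D_k=h(z_k)-\ell_k(z_k)$, the updates give $c_{k+1}=(1-\alpha t_k)c_k+p_k$, where
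\[
p_k=(1-t_k)h(z_k)+t_k\big[\ell_k(z_k^+)+(1-\alpha)D_k+L\nm{z_k^+-y_k}^2\big]-h(z_{k+1}).
\]
From $h(z_{k+1})\ge\ell_k(z_{k+1})$ and \eqref{eq:steps} we get $p_k\le D_k+L\nm{z_k^+-y_k}^2\le10L\alpha^2r^2$.

For a lower bound, put $g_k=\nabla h(z_k)$, $g^y=\nabla h(y_k)$ and $g^+=\nabla h(z_k^+)$. By \eqref{eq:smooth} and $\alpha\le1/2$, the bracket in $p_k$ is at least
\[
h(z_k^+)+\frac1{4L}\nm{g_k-g^y}^2+\frac1{2L}\nm{g^y-g^+}^2 .
\]
Apply the left inequality of \eqref{eq:smooth}, with base point $z_{k+1}$, to $h(z_k)$ and $h(z_k^+)$. The linear terms cancel, and
\begin{align*}
2Lp_k&\ge(1-t_k)\nm{g_k-g_{k+1}}^2+t_k\Big(\frac12\nm{g_k-g^y}^2+\nm{g^y-g^+}^2+\nm{g^+-g_{k+1}}^2\Big)\\
&\ge\frac14\nm{g_k-g_{k+1}}^2
\end{align*}
by the Cauchy--Schwarz inequality. Since $c_0=0$ and $(1-\alpha)^N\ge1/2$, we conclude that
\begin{equation}\label{eq:c}
\frac1{16L}\sum_{i<k}\nm{g_{i+1}-g_i}^2\le c_k\le Lr^2,\qquad\max_{i\le k}c_i\le2c_k\qquad(k\le N).
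\end{equation}

Now write
\[
a_i=\dual{g_0,u_i}+\sum_{l<i}\dual{g_{l+1}-g_l,u_i}+\dual{\nabla h(y_i)-g_i,u_i}.
\]
The nonzero $u_i$ are orthonormal and orthogonal to $S_0$. For $k<N$, the inequalities of Minkowski and Bessel, with \eqref{eq:steps} and \eqref{eq:c}, give
\[
\Big(\sum_{i\le k}a_i^2\Big)^{1/2}\le G_0+\sum_{l<k}\nm{g_{l+1}-g_l}+3L\alpha r\sqrt N\le G_0+4\sqrt{LNc_k}+\frac{3Lr}{2\sqrt N}.
\]
Multiplying by $\eta$ and using \eqref{eq:par}, we obtain
\[
\sigma_{k+1}\le\frac{\omega\Delta}4+\frac{2\omega}3\sqrt{\Delta c_k}+\frac{\omega\Delta}{72}\le\frac\omega2(\Delta+c_k)\le\frac{\beta_k}2 .
\]
This proves \eqref{eq:scales}, because $\eta^2a_k^2=\sigma_{k+1}^2-\sigma_k^2\le\beta_k(\sigma_{k+1}-\sigma_k)$.

It also shows that $\beta_{k,j}\le2\omega(\Delta+\max_{i\le k}c_{i,j})$ for all $k\le N$ and all $j$. By \eqref{eq:c}, $\varrho\sum_i\beta_{k,i}\le2\omega\Delta$. So \eqref{eq:Psi} yields
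\begin{align*}
h_j(z_k)=w_{k,j}-c_{k,j}&\le\Psi(w_k;\beta_k)+2\omega(\Delta+2c_{k,j})\ln(1/\varrho)+2\omega\Delta-c_{k,j}\\
&\le\Psi(w_k;\beta_k)+\Delta/8 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:stage}
Under \eqref{eq:stage}, the stage returns a point $z$ with $\nm{z-\bar z}\le2r$ and $H(z)\le H(z^*)+\frac78\Delta$.
\end{lemma}
\begin{proof}
Define $e_k=\Psi(w_k;\beta_k)-H(z^*)$ and $\mathcal E_k=e_k+L\alpha^2\nm{v_k-z^*}^2$. Since $\dual{\lambda_k,a_k}=\delta_k$, Lemma \ref{lem:Psi} with \eqref{eq:scales} and \eqref{eq:steps} gives
\[
\Psi(w_k^+;\beta_{k+1})\le Q_k(v_k^+)-\eta\delta_k+L\eta^2 .
\]
Let $r_k=|\dual{u_k,z^*-\bar z}|$, so that $\sum_kr_k^2\le r^2$. The projection of $z^*$ onto $S_k$ is feasible in step 2, and the component of $\nabla Q_k(v_k^+)$ orthogonal to $S_k$ is $\alpha\delta_ku_k$. Hence $\dual{\nabla Q_k(v_k^+),z^*-v_k^+}\ge-\alpha\delta_kr_k$. By the strong convexity of $Q_k$, and then by $\ell_k\le h$ and \eqref{eq:Psi},
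\begin{align*}
Q_k(v_k^+)+L\alpha^2\nm{v_k^+-z^*}^2&\le Q_k(z^*)+\alpha\delta_kr_k\\
&\le H(z^*)+\mathcal E_k-\alpha e_k+\alpha\delta_kr_k .
\end{align*}
Taking the convex combination in step 4 and using $\beta_{k+1}\ge\beta_k$, we arrive at
\[
\mathcal E_{k+1}\le\mathcal E_k-t_k(\alpha e_k+\eta\delta_k)+\alpha\delta r_k+L\eta^2 .
\]

Suppose that $e_k>\frac34\Delta$ for all $k\le N$. Either $t_k=1$ or $t_k\delta_k=\delta$, and in both cases $t_k(\alpha e_k+\eta\delta_k)\ge\frac34\alpha\Delta$. Summing over $k<N$ gives
\[
\mathcal E_N\le\Delta+L\alpha^2r^2-\frac38\Delta+\alpha\delta r\sqrt N+NL\eta^2\le\frac58\Delta+\frac\Delta{16}+\frac{10Lr^2}{N^2}\le\frac34\Delta .
\]
This contradicts $\mathcal E_N\ge e_N$. So some $e_k\le\frac34\Delta$, and Lemma \ref{lem:slack} finishes the proof.
\end{proof}

\subsection{Complexity estimate}
\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:class} and \ref{as:eps}, put $T_*=\sqrt\Lambda+\min\{m,\Gamma^{2/3}\}$ and $\mathcal L=\ln(m\kappa\Gamma)$. With exact solution of the subproblems in step 2, an improving $\epsilon$-solution can be computed with $\mathcal O(\kappa T_*\mathcal L^3)$ calls and $\mathcal O(T_*\mathcal L^2)$ evaluations of $F$ and its Jacobian.
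\end{theorem}
\begin{proof}
Let $\tau=\epsilon/(48\kappa GR)$. The shifted and scaled Chebyshev polynomial $\mathsf p$ of degree $\lceil\frac\kappa2\ln(2/\tau)\rceil$ satisfies $\mathsf p(0)=1$ and $|\mathsf p|\le\tau$ on $[\kappa^{-2},1]$. So $P=\mathsf p(A^\top A)$ is symmetric, is the identity on $\ker A$, and has norm at most $\tau$ on $(\ker A)^\perp$. By \eqref{eq:sizes}, a product with $P$ takes $\mathcal O(\kappa\mathcal L)$ calls. Define
\[
h_j(z)=f_j(x_0+Pz)-f_j(x_0)+\frac\mu2\big(\nm z^2-\nm{Pz}^2\big),\qquad z^*=x^*-x_0 .
\]
Since $f_j(x_0+\cdot)-\frac\mu2\nm\cdot^2$ is convex with $(L-\mu)$-Lipschitz gradient, $h_j\in\mathcal S^{1,1}_{\mu,L}$. We have $H(z^*)=\Phi^*$, $\nabla h_j(z^*)=P\nabla f_j(x^*)$ and $\Phi(x_0+Pz)\le H(z)$. By \eqref{eq:gstar}, $\nm{Pg^*}\le\tau G$. Therefore
\begin{equation}\label{eq:growth}
H(z)-\Phi^*\ge\frac\mu2\nm{z-z^*}^2-\frac\epsilon8\qquad\text{if }\nm{z-z^*}\le3R .
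\end{equation}

Start at $z=0$ and run stages $s=0,1,\dots$ as long as $\Delta_s>\epsilon/8$, where
\[
\Delta_s=(7/8)^sGR,\qquad r_s=\min\{R,2\sqrt{\Delta_s/\mu}\}.
\]
Each stage takes the previous output as $z_0$. Its center is $\bar z=0$ if $r_s=R$, and $\bar z=z_0$ otherwise. By induction and Lemma \ref{lem:stage}, each stage starts with $H(z_0)\le\Phi^*+\Delta_s$ and $\nm{z_0-z^*}\le3R$. If $r_s=R$, all earlier centers were $0$, so $\nm{z_0}\le2R$. Otherwise \eqref{eq:growth} gives $\nm{z_0-z^*}\le r_s$. Thus the first three conditions of \eqref{eq:stage} hold. The fourth holds for either of the choices
\begin{align*}
{\rm(I)}\quad&S_0={\rm span}\{z_0\},&&G_0=3G,\\
{\rm(II)}\quad&S_0={\rm span}\{z_0,\nabla h_1(z_0),\dots,\nabla h_m(z_0)\},&&G_0=0 .
\end{align*}
For the last output $z$, put $x=x_0+Pz$. Then $x-x^*=P(z-z^*)$, so $\nm{x-x^*}\le3R$ and $\nm{Ax-b}\le3\tau R$. Hence $\Gap(x)\le\epsilon/8+6\kappa G\tau R=\epsilon/4$, and Lemma \ref{lem:gap} applies.

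It remains to count. We store the images under $P$ of a basis of $S_k$. For $y,v\in S_k$, the value $h(y)$ and the numbers
\[
\dual{\nabla h_j(y),v}=\dual{\nabla f_j(x_0+Py)-\mu Py,Pv}+\mu\dual{y,v}
\]
then require no call, and neither does step 2. An iteration needs $\mathcal O(1)$ evaluations of $F$ and its Jacobian, one product with $P$ to form $J_k^\top\lambda_k$, and one to form $Pu_k$. Choice (II) needs $2m$ further products per stage.

There are $\mathcal O(\mathcal L)$ stages. In each of them $Lr_s^2/\Delta_s\le8\Lambda$, $Gr_s/\Delta_s\le8\Gamma$ and $1/\omega=\mathcal O(\mathcal L)$. By \eqref{eq:par}, a stage uses $\mathcal O(\mathcal L(\sqrt\Lambda+\Gamma^{2/3}))$ products with $P$ under (I), and $\mathcal O(m+\mathcal L\sqrt\Lambda)$ under (II). Use (II) if $m\le\Gamma^{2/3}$, and (I) otherwise.
\end{proof}

\begin{corollary}
Under Assumptions \ref{as:class} and \ref{as:eps}, the deterministic complexity satisfies
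\[
c\,\kappa T_*\le\mathcal N\le C\kappa T_*\ln^3(m\kappa\Gamma),\qquad T_*=\sqrt\Lambda+\min\{m,\Gamma^{2/3}\},
\]
for every $m\ge1$. If $m\ge e^\Gamma$, then $c\,\kappa\Gamma\le\mathcal N\le C\kappa\Gamma$, and the scheme \eqref{eq:ampd} is optimal up to an absolute constant.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:lower}, \ref{thm:ampd} and \ref{thm:upper}.
\end{proof}

\section{Conclusion}\label{sec:con}
We have determined, up to logarithms, how many products with the constraint matrix a deterministic method needs to improve a feasible point of \eqref{eq:lcmop} to an approximately weakly Pareto optimal one. For this task, the rates $1/k$ and $1/k^2$ of \cite{LSY} are optimal among guarantees that do not depend on $m$, even for well-conditioned constraints. With polynomially many objectives they improve to $k^{-3/2}$ and $k^{-3}$ up to logarithms, and no further once $m\ge\Gamma^{2/3}$.

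Several questions remain. The construction in Section \ref{sec:matrix} adapts to the queries, so it says nothing about randomized methods. The bound \eqref{eq:low2} shows that a factor $(\ln m)^{1/3}$ is needed, but we have not identified the exact logarithmic factors. Finally, the subspace scheme stores a growing basis and solves a convex subproblem at each step; we make no claim about its memory or arithmetic cost.

\end{document}
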